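# A Logarithmic Lyapunov Theory for Finite-Sample Guarantees of Emphatic and Off-Policy TD-Learning with Untruncated Traces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the convergence rate of emphatic TD-learning, ETD$(\lambda)$, in its original form, with no truncation, restart or projection. Earlier guarantees for this algorithm were asymptotic. We first show that a mean-square theory is impossible, because every moment of the error can diverge. We then take the logarithm of the Lyapunov function that Chen et al. (2021) used for Markovian stochastic approximation (SA), and obtain last-iterate tail bounds under multiplicative noise of infinite variance. For ETD$(\lambda)$, the answer depends on one explicit tail index $\kappa>1$. With stepsizes $\alpha_k\propto k^{-\xi}$, the error has order $\alpha_k^{1-1/\kappa}$ when $\kappa<2$ and $\sqrt{\alpha_k}$ when $\kappa>2$. The iterates converge almost surely if and only if $\xi>1/\kappa$, so the Robbins–Monro conditions do not suffice. The lower bounds hold on every instance satisfying a mild nondegeneracy condition. The method also covers off-policy TD$(\lambda)$ and GTD$(\lambda)$.

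## 1 Introduction

Off-policy prediction is the problem of evaluating one policy from a trajectory generated by another. With function approximation, ordinary TD-learning can diverge on this problem. Emphatic TD-learning (Sutton et al., 2016) restores stability by weighting each update with a *follow-on trace*, a discounted sum of products of importance sampling ratios.

This trace is usually unbounded and often has infinite variance. It also multiplies the current iterate. Yu (2015) proved that ETD$(\lambda)$ nevertheless converges almost surely for stepsizes of order $1/k$. Two questions remained: how fast does it converge, and what happens with larger stepsizes? Zhang and Whiteson (2022) listed the absence of a finite-sample analysis as an open problem, and analyzed a truncated algorithm. Yu (2016) studied larger stepsizes for a constrained algorithm. To our knowledge, both questions have stayed open for ETD$(\lambda)$ itself. We answer them here.

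### 1.1 Main Contributions

**Finite-Sample Bounds for SA with Heavy-Tailed Multiplicative Noise.** We study SA whose random operators are dependent and whose Lipschitz constants have tails of order $p\in(1,2]$. The expected operator may be a contraction in any norm. For a constant stepsize $\alpha$ and $\epsilon\le1$, the error exceeds $\epsilon$ with probability $\mathcal O(\alpha^{p-1}/\epsilon^p)$ at every time after a burn-in. We give corresponding bounds for diminishing stepsizes.

**The Exact Rate of ETD$(\lambda)$.** The index $\kappa$ solves a spectral equation involving the two policies. When $\kappa<2$, accuracy $\epsilon$ with confidence $1-\delta$ takes
$$\Theta\big(\epsilon^{-\kappa/(\kappa-1)}\,\delta^{-1/(\kappa-1)}\big)$$
samples. When $\kappa>2$, the dependence on $\epsilon$ is the usual $\epsilon^{-2}$.

**The Exact Stepsize Threshold.** For $\alpha_k=\alpha/(k+h)^\xi$ with $\xi\in(0,1)$, ETD$(\lambda)$ converges almost surely if $\xi>1/\kappa$, and almost surely has no limit otherwise. For example, take two actions, a uniform behavior policy, a deterministic target policy and discount factor $0.9$. The threshold is then about $0.848$, and the sample complexity is about $\epsilon^{-6.58}$.

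**Off-Policy TD$(\lambda)$ and GTD$(\lambda)$.** The same upper and lower bounds hold for tabular off-policy TD$(\lambda)$ with unclipped ratios, with its own index. The upper bounds also hold for GTD$(\lambda)$.

### 1.2 Motivation and Technical Approach

#### 1.2.1 Illustration via a One-State Problem

Take one state and two actions. The target policy always plays the first action, and the behavior policy plays it with probability $b<\gamma$. With a constant feature, ETD$(\lambda)$ becomes
$$x_{k+1}=\big(1-(1-\gamma)\alpha_kz_k\big)x_k+\alpha_kz_kR_k. \tag{1}$$
During a run of the first action, the trace $z_k$ grows by a factor of at least $\gamma/b$ per step. A long run of length $n$ has probability $b^n$, but it multiplies the iterate by $e^{\Theta(n^2)}$. Hence no power of the error can serve as a Lyapunov function. The logarithm of the error grows only by $\Theta(n^2)$, which is integrable.

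#### 1.2.2 Reformulation through Markovian SA

Our starting point is the framework of Chen et al. (2021). They write an RL algorithm as a Markovian SA with a contractive expected operator, and smooth the contraction norm by a generalized Moreau envelope. They control the noise by conditioning on the past, and treat a bounded eligibility trace by cutting off its old terms.

We keep this plan. Since the old terms of an importance-weighted trace need not be small, we cut the trace at the conditioning time. The recent part mixes. The old part decays geometrically in conditional mean, because every future ratio has mean one.

#### 1.2.3 Analyzing the SA

Our Lyapunov function is $\frac12\log(1+2M(x-x^*)/s^2)$, where $M$ is the smoothed squared norm and $s$ is the accuracy being tested. A step of relative size $r$ produces a remainder of order $\min(r^2,r)$, so no second moment is needed. The price is that the negative drift is bounded, and the usual contractive recursion is lost. We replace it by a pathwise argument starting from the last time the error was small.

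### 1.3 Related Literature

Work on the individual RL algorithms is discussed in Section 3.

Mean-square bounds for Markovian SA with uniformly Lipschitz operators appear in Srikant and Ying (2019) and Chen et al. (2021). The Moreau envelope construction comes from Chen et al. (2020). Durmus et al. (2021) and Haque and Maguluri (2025) allow unbounded Markovian noise, under conditions strong enough to give moment bounds. SA with infinite variance goes back to Krasulina (1969), and Wang et al. (2021) give $L^p$ rates for stochastic gradient descent with heavy-tailed martingale noise. By Proposition 3.4, no theorem that concludes with a bounded moment of the error can cover ETD$(\lambda)$ in general.

We borrow several classical tools. These are the Poisson-equation corrector (Benveniste et al., 1990), logarithmic Lyapunov functions (Khasminskii, 2012), and the last-exit argument of queueing theory (Loynes, 1962). The index $\kappa$ is the tail index of a random linear recursion, identified by Kesten (1973) and Goldie (1991), and by Roitershtein (2007) for Markov coefficients. We prove the tail estimates that we need.

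## 2 Markovian Stochastic Approximation with Heavy-Tailed Operators

### 2.1 Problem Setting

Let $\bar G:\mathbb R^d\to\mathbb R^d$ satisfy $\bar G(x^*)=0$. From a deterministic $x_0$, consider
$$x_{k+1}=x_k+\alpha_kG_k(x_k). \tag{2}$$
Here $\{\mathcal F_k\}$ is a filtration and $G_k$ is an $\mathcal F_{k+1}$-measurable random Lipschitz operator. We write $\mathbb E_k$ for expectation given $\mathcal F_k$.

**Assumption 2.1.** There are a norm $\|\cdot\|$ and constants $L\ge1$ and $\nu\in(0,1/2]$ such that $M=\frac12\|\cdot\|^2$ is differentiable and, for all $x,y$,
$$\|\nabla M(x)-\nabla M(y)\|_*\le L\|x-y\|,\qquad \langle\nabla M(x-x^*),\bar G(x)\rangle\le-\nu\|x-x^*\|^2 .$$

**Lemma 2.1.** Assumption 2.1 holds in each of the following cases.

1. The map $x\mapsto x+\bar G(x)$ is a $\beta$-contraction in some norm $\|\cdot\|_c$. Then $\nu=(1-\beta)/2$ and $\|\cdot\|\le\|\cdot\|_c\le\sqrt2\|\cdot\|$. For $\|\cdot\|_c=\|\cdot\|_\infty$, one can take $L=4e\log(3d)/(1-\beta)$.
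2. The map $\bar G$ is affine with a Hurwitz matrix. Then $L=1$.

For an operator $H$, let $\|H\|_{\rm Lip}$ be the larger of $\|H(x^*)\|$ and the Lipschitz constant of $H$. We measure the memory of the noise by
$$\Xi_k=\sum_{i\ge k}\|\mathbb E_kG_i-\bar G\|_{\rm Lip}.$$

**Assumption 2.2.** There is a stationary sequence $\{Z_k\}$, with $Z_k$ measurable with respect to $\mathcal F_k$, such that
$$\max\{1,\ \|\bar G\|_{\rm Lip},\ \|G_k\|_{\rm Lip},\ \Xi_k,\ \Xi_{k+1}\}\le Z_k .$$

**Assumption 2.3.** Let $\psi(r)=\min(r^2,r)$. There are $p\in(1,2]$ and $K>0$ such that $\mathbb E\psi(yZ_0)\le Ky^p$ for all $y>0$.

*Remark.* Assumption 2.3 holds if $\mathbb EZ_0^p<\infty$, since $\psi(r)\le r^p$. For $p<2$, the weaker condition $\mathbb P(Z_0>a)=\mathcal O(a^{-p})$ is enough, since $\int_0^\infty\psi'(r)r^{-p}dr<\infty$.

Throughout, $\alpha_k=\alpha/(k+h)^\xi$ with $\alpha,h>0$ and $\xi\in[0,1]$. We write $t_{j,k}=\sum_{i=j}^{k-1}\alpha_i$.

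**Condition 2.1.** The stepsizes satisfy $\alpha_0\le1$ and $\nu\alpha h^{1-\xi}\ge2\xi$.

### 2.2 Finite-Sample Convergence Guarantees

**Theorem 2.1.** Suppose that Assumptions 2.1–2.3 and Condition 2.1 hold.

1. For all $k\ge1$ and all positive $\epsilon\ge\|x_0-x^*\|e^{-\nu t_{0,k}/2}$,
$$\mathbb P\big(\|x_k-x^*\|>e^6\epsilon\big)\le1500\,LK\left(\frac{2\alpha_k^{p-1}}{\nu\epsilon^p}+\Delta_k\right),$$
where
$$\Delta_k=\frac{8\alpha^{p-1}}{\nu}\quad\text{if }\xi=0,\qquad \Delta_k=\sum_{i<k}\frac{\alpha_i^p}{1+\nu t_{i,k}/8}\quad\text{if }\xi>0 .$$
   - For $\xi\in(0,1)$, we have $\Delta_k=\mathcal O\big((k^{-\xi(p-1)}+k^{-(1-\xi)})\log k\big)$.
   - For $\xi=1$, we have $\Delta_k=\mathcal O(1/\log k)$ and $\Delta_k\le\frac{p\alpha^p}{p-1}h^{1-p}$.
2. If $\xi>1/p$, then $k^\eta\|x_k-x^*\|\to0$ almost surely for every $\eta<\xi-1/p$.

The restriction on $\epsilon$ accounts for the initial error. The first term in the bound is the fluctuation at $x^*$. The term $\Delta_k$ does not depend on $\epsilon$. It accounts for a burst of multiplicative noise from which the iterate has not yet recovered.

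Condition 2.1 gives $e^{-\nu t_{0,k}/2}\le\alpha_k/\alpha_0$. Thus for every $\xi\in(0,1]$ the error is $\mathcal O(\alpha_k^{1-1/p})$ in probability, with no logarithmic factor.

### 2.3 Outline of the Proof

The full proof is in Appendix A.

#### 2.3.1 The Logarithm of the Envelope as a Lyapunov Function

Let $U=\frac12\log(1+2M)$. For slowly decreasing scales $s_k$, put $y_k=(x_k-x^*)/s_k$ and $r_k=\alpha_kZ_k\max(1,1/s_k)$. We prove
$$U(y_{k+1})-U(y_k)\le\underbrace{\nu\alpha_k\Big(\frac12-\frac{\|y_k\|^2}{1+\|y_k\|^2}\Big)}_{\text{drift and rescaling}}+\underbrace{m_k}_{\text{martingale}}+\underbrace{Q_k-Q_{k+1}}_{\text{memory}}+\underbrace{42L\psi(r_k)}_{\text{remainder}} . \tag{3}$$
The remainder does not depend on the iterate. For this reason, no prior bound on $x_k$ is needed.

#### 2.3.2 Handling the Last Iterate

We sum (3) from the last time $j$ at which $\|y_j\|\le2$. The drift over that interval is negative and proportional to $t_{j,k}$. A large error at time $k$ therefore requires the noise to beat the drift on some interval ending at $k$. Maximal inequalities bound the probability of this event.

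## 3 Finite-Sample Guarantees of Off-Policy Algorithms

Consider a finite MDP with transition probabilities $P(s'|s,a)$ and discount factor $\gamma\in(0,1)$. A behavior policy $\pi_b$ generates $Y_k=(S_k,A_k,S_{k+1},R_k)$. Given the states and actions, the rewards $R_k\in[-1,1]$ are independent, and the law of $R_k$ depends only on $(S_k,A_k,S_{k+1})$. The target policy $\pi$ has transition matrix $P_\pi$, expected reward vector $R_\pi$ and value function $V_\pi$.

**Assumption 3.1.** We have $\pi_b(a|s)>0$ whenever $\pi(a|s)>0$. The matrix $P_{\pi_b}$ is irreducible and aperiodic, and $P_\pi$ is irreducible.

Let $\mu$ be the stationary distribution of $P_{\pi_b}$, with smallest entry $\mu_{\min}$. We take $S_0\sim\mu$, extend the trajectory to a stationary two-sided sequence, and set $\mathcal F_k=\sigma(Y_i:i<k)$. Any other initial law has density at most $1/\mu_{\min}$ with respect to $\mu$. Our upper bounds transfer to it with that factor, and almost sure statements transfer unchanged.

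Write $\rho(s,a)=\pi(a|s)/\pi_b(a|s)$, with maximum $\rho_{\max}$. Let $\rho_k=\rho(S_k,A_k)$ and $\rho_{j:k}=\prod_{i=j}^k\rho_i$, where an empty product is one. For a trace decay rate $\omega\in(0,1)$, define the envelope
$$T_k=\sum_{l\ge0}\omega^l\rho_{k-l:k-1},\qquad\text{so that}\qquad T_{k+1}=1+\omega\rho_kT_k .$$

**Definition 3.1.** Let $P_{(q)}(s,s')=\sum_a\pi_b(a|s)\rho(s,a)^qP(s'|s,a)$, and let $\mathrm{sp}$ denote the spectral radius. The *tail index* is
$$\kappa=\inf\{q>1:\ \omega^q\,\mathrm{sp}(P_{(q)})\ge1\},$$
with $\inf\emptyset=\infty$. We set $p=\min(\kappa,2)$ if $\kappa\ne2$. If $\kappa=2$, we let $p$ be any number in $(1,2)$.

Since $P_{(1)}=P_\pi$, continuity gives $\kappa>1$. It also gives $\omega^\kappa\mathrm{sp}(P_{(\kappa)})=1$ when $\kappa$ is finite. In that case, the bound $\mathrm{sp}(P_{(q)})\le\rho_{\max}^{q-1}$ yields
$$\frac{\kappa}{\kappa-1}\le\frac{\log\rho_{\max}}{\log(1/\omega)}. \tag{4}$$
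Equality holds when $\pi$ is deterministic and $\pi_b$ is uniform.

From now on, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the MDP, the policies, the features, the trace parameters and $x_0$.

**Proposition 3.1.** Under Assumption 3.1, the following hold.

1. $\mathbb ET_0^q<\infty$ for $1\le q<\kappa$.
2. If $\kappa<\infty$, then $\mathbb P(T_0\ge a)\le Ca^{-\kappa}$ for all $a>0$.

All the algorithms below have the form (2) with
$$G_k(x)=\sum_{l=0}^k\omega^l\rho_{k-l:k-1}\,g_l(x;Y_{k-l},\dots,Y_k),\qquad \|g_l(\cdot\,;y)\|_{\rm Lip}\le C_g\ \text{ for all }l,y. \tag{5}$$
We define $\bar G$ as the sum, over all $l\ge0$, of the stationary means of these terms.

**Proposition 3.2.** Under Assumption 3.1, operators of the form (5) have the following properties.

1. Assumptions 2.2 and 2.3 hold with $Z_k=CT_k$ and the exponent $p$ of Definition 3.1.
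2. Suppose also that Assumption 2.1 holds and $1/\kappa<\xi<1$. Then $x_k\to x^*$ almost surely, for all $\alpha,h>0$.

Both propositions are proved in Appendix B.

*Remark.* Irreducibility of $P_\pi$ is used only for Proposition 3.1(2) and for the lower bounds. Without it, all upper bounds hold for every $p\in(1,2]$ with $p<\kappa$.

### 3.1 Prediction with Linear Features: ETD$(\lambda)$

Let $\Phi$ be a feature matrix of full column rank with rows $\phi(s)^\top$, and write $\phi_k=\phi(S_k)$. Fix a positive interest function $\iota$ on the states and $\lambda\in[0,1]$. Starting from $f_{-1}=0$ and $z_{-1}=0$, ETD$(\lambda)$ computes
$$f_k=\gamma\rho_{k-1}f_{k-1}+\iota(S_k),\qquad W_k=\lambda\iota(S_k)+(1-\lambda)f_k,$$
$$z_k=\rho_k(\gamma\lambda z_{k-1}+W_k\phi_k),\qquad x_{k+1}=x_k+\alpha_k\delta_k(x_k)z_k. \tag{6}$$
Here $\delta_k(x)=R_k+\gamma\phi_{k+1}^\top x-\phi_k^\top x$. All results of this subsection are proved in Appendix C.

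#### 3.1.1 Properties of the ETD$(\lambda)$ Algorithm

**Proposition 3.3.** Under Assumption 3.1, the following hold.

1. Algorithm (6) has the form (5) with $\omega=\gamma$.
2. Its expected operator has a unique zero $x^*$. Assumption 2.1 holds with the Euclidean norm, $L=1$ and $\nu=\frac12\min\{1,\lambda_{\min}(\Phi^\top\mathrm{diag}(\mu\iota)\Phi)\}$.

Part 2 is a quantitative form of the stability theorem of Sutton et al. (2016). By part 1, the index $\kappa$ does not depend on $\lambda$, $\Phi$ or $\iota$.

#### 3.1.2 Finite-Sample Bounds of ETD$(\lambda)$

**Theorem 3.1.** Suppose that Assumption 3.1 and Condition 2.1 hold. Then for all $k\ge1$ and $\epsilon\ge Ce^{-\nu t_{0,k}/2}$,
$$\mathbb P(\|x_k-x^*\|_2>\epsilon)\le C\left(\frac{\alpha_k^{p-1}}{\epsilon^p}+\Delta_k\right).$$
If $\xi>1/p$, then also $\|x_k-x^*\|_2=o(k^{-\eta})$ almost surely for every $\eta<\xi-1/p$.

Lower bounds require some noise, since with zero rewards the algorithm started at zero never moves.

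**Assumption 3.2.** The variance of $R_k$ given $(S_k,A_k,S_{k+1})$ is at least $\sigma^2>0$. For ETD$(\lambda)$, in addition, $\lambda<1$ and $\phi(s)\ne0$ for all $s$.

**Theorem 3.2.** Suppose that Assumptions 3.1 and 3.2 hold. There is $c>0$, independent of $\alpha$, $h$ and $\xi$, with the following properties.

1. If $2/k\le\alpha_k\le c$, then $\mathbb P(\|x_k-x^*\|_2>c\sqrt{\alpha_k})\ge c$.
2. If $\kappa<\infty$, $2/k\le\alpha_k\le c$ and $0<\epsilon\le c$, then
$$\mathbb P(\|x_k-x^*\|_2>\epsilon)\ge c\min\left(1,\frac{\alpha_k^{\kappa-1}}{\epsilon^\kappa}\right).$$
3. If $\kappa<\infty$, then $\limsup_kk^{\xi-1/\kappa}\|x_{k+1}-x_k\|_2>0$ almost surely.

Together, the two theorems identify the order of the error for every $\kappa\ne2$. At $\kappa=2$ they identify it up to an arbitrarily small power. When $\kappa<2$, the almost sure exponent $\xi-1/\kappa$ is also sharp.

**Corollary 3.1.** Under Assumption 3.1, let $\epsilon,\delta\in(0,1)$. With a suitable linear stepsize, we have $\mathbb P(\|x_k-x^*\|_2>\epsilon)\le\delta$ for all
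$$k\ge C\underbrace{\epsilon^{-p/(p-1)}}_{\text{accuracy}}\ \underbrace{\delta^{-1/(p-1)}}_{\text{confidence}}.$$
If Assumption 3.2 holds, $\kappa<2$, and $\epsilon,\delta$ are small, then this order is necessary for all stepsizes with $2/k\le\alpha_k\le c$.

By (4), the exponent of $1/\epsilon$ can grow linearly with the effective horizon $1/(1-\gamma)$.

**Corollary 3.2.** Under Assumptions 3.1 and 3.2, let $\xi\in(0,1)$ and $\alpha,h>0$. If $\xi>1/\kappa$, then $x_k\to x^*$ almost surely. If $\xi\le1/\kappa$, then almost surely $\{x_k\}$ has no limit.

When $\kappa<2$, every $\xi\in(1/2,1/\kappa]$ satisfies $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, and yet almost sure convergence fails. Under Condition 2.1, the iterates still converge in probability.

The last result explains why our guarantees are tail bounds.

**Proposition 3.4.** For every $\gamma\in(0,1)$ and $\kappa\in(1,\infty)$, there is a one-state instance with index $\kappa$ on which $\mathbb E|x_k-x^*|^q\to\infty$. This holds for all $q>0$ and all $\lambda,\alpha,h,\xi$.

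In particular, finite variance of the trace does not imply a mean-square bound.

#### 3.1.3 Related Literature on ETD$(\lambda)$

Sutton et al. (2016) introduced the algorithm, proved that its expected update is stable, and observed that its variance can be infinite. Almost sure convergence for stepsizes of order $1/k$ is due to Yu (2015). Liu et al. (2025) gave another proof through a general ODE theorem. Neither result gives a rate. Yu (2016) proved weak convergence results for constant and slowly diminishing stepsizes, with the iterates constrained to a ball.

The finite-sample results that we know change the trace. Zhang and Whiteson (2022) truncate it, and Guan et al. (2022) restart it periodically. Theorems 3.1 and 3.2 concern the unmodified recursion and its exact fixed point.

### 3.2 Tabular Prediction: Off-Policy TD$(\lambda)$

Tabular off-policy TD$(\lambda)$, with $\lambda\in(0,1]$, is the recursion (6) with $W_k\equiv1$ and $\Phi=I$. The proofs for this subsection and the next are in Appendix D.

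#### 3.2.1 Properties of the Off-Policy TD$(\lambda)$ Algorithm

**Proposition 3.5.** Under Assumption 3.1, the algorithm has the form (5) with $\omega=\gamma\lambda$. The map $x\mapsto x+\bar G(x)$ has fixed point $V_\pi$, and it is a $\|\cdot\|_\infty$-contraction with factor
$$\beta=1-\mu_{\min}\frac{1-\gamma}{1-\gamma\lambda}.$$

Here the contraction norm is not smooth, and we use the Moreau envelope through Lemma 2.1(1).

#### 3.2.2 Finite-Sample Bounds of Off-Policy TD$(\lambda)$

**Theorem 3.3.** Theorems 3.1 and 3.2 and Corollaries 3.1 and 3.2 hold for tabular off-policy TD$(\lambda)$, with $x^*=V_\pi$, $\nu=(1-\beta)/2$, and $\kappa$ computed from $\omega=\gamma\lambda$.

For this algorithm, lowering $\lambda$ raises $\kappa$. The rate is $\sqrt{\alpha_k}$ if $(\gamma\lambda)^2\mathrm{sp}(P_{(2)})<1$, and is polynomially slower if this quantity exceeds one.

#### 3.2.3 Related Literature on Off-Policy TD$(\lambda)$

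Per-decision importance sampling traces go back to Precup et al. (2000). Yu (2012) studied their ergodicity and unboundedness. Retrace (Munos et al., 2016) and V-trace (Espeholt et al., 2018) clip the ratios. The bound of Chen et al. (2021) for $n$-step V-trace grows exponentially in $n$ once the clipping level exceeds $1/\gamma$. Theorem 3.3 gives the exact cost of using an infinite trace with no clipping.

### 3.3 Gradient Methods: GTD$(\lambda)$

Let $z_k$ be as in (6), with $W_k\equiv1$, $\lambda\in(0,1]$ and $\Phi$ of full column rank. Single-timescale GTD$(\lambda)$ updates $x_k=(v_k,\theta_k)$ by
$$v_{k+1}=v_k+\alpha_k\big(\delta_k(\theta_k)z_k-\phi_k\phi_k^\top v_k\big),\qquad \theta_{k+1}=\theta_k+\alpha_k(\phi_k-\gamma\phi_{k+1})z_k^\top v_k .$$

**Theorem 3.4.** Suppose that Assumption 3.1 holds and that
$$A=\Phi^\top\mathrm{diag}(\mu)(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_\pi)\Phi$$
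is invertible. Then Theorem 3.1 and the conclusion of Proposition 3.2(2) hold for GTD$(\lambda)$, with $\omega=\gamma\lambda$ and some $\nu\in(0,1/2]$.

Liu et al. (2025) proved almost sure convergence of this algorithm without projection. Mahadevan et al. (2026) did so for the two-timescale method TDC with traces. Both results are asymptotic.

## 4 Conclusion

The Lyapunov approach to Markovian SA extends to unbounded importance-weighted traces once the Lyapunov function is replaced by its logarithm. For ETD$(\lambda)$ and tabular off-policy TD$(\lambda)$, one tail index determines both the convergence rate and the stepsizes that give almost sure convergence. We have not optimized the instance-dependent constants, and we have not determined the logarithmic correction at $\kappa=2$.

## References

Benveniste, A., Métivier, M., and Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

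Chen, Z., Maguluri, S. T., Shakkottai, S., and Shanmugam, K. (2020). Finite-sample analysis of contractive stochastic approximation using smooth convex envelopes. *NeurIPS*.

Chen, Z., Maguluri, S. T., Shakkottai, S., and Shanmugam, K. (2021). A Lyapunov theory for finite-sample guarantees of asynchronous Q-learning and TD-learning variants. arXiv:2102.01567.

Durmus, A., Moulines, E., Naumov, A., Samsonov, S., and Wai, H.-T. (2021). On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning. *COLT*.

Espeholt, L., et al. (2018). IMPALA: Scalable distributed deep-RL with importance weighted actor-learner architectures. *ICML*.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability*, 1.

Guan, Z., Xu, T., and Liang, Y. (2022). PER-ETD: A polynomially efficient emphatic temporal difference learning method. *ICLR*.

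Haque, S. U. and Maguluri, S. T. (2025). Stochastic approximation with unbounded Markovian noise: A general-purpose theorem. *AISTATS*.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131.

Khasminskii, R. (2012). *Stochastic Stability of Differential Equations*, 2nd edition. Springer.

Krasulina, T. P. (1969). On stochastic approximation processes with infinite variance. *Theory of Probability and Its Applications*, 14.

Liu, S. D., Chen, S., and Zhang, S. (2025). The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR*, 26.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proceedings of the Cambridge Philosophical Society*, 58.

Mahadevan, V., Chen, C., Liu, S. D., and Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. arXiv:2605.31172.

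Munos, R., Stepleton, T., Harutyunyan, A., and Bellemare, M. G. (2016). Safe and efficient off-policy reinforcement learning. *NeurIPS*.

Precup, D., Sutton, R. S., and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.

Roitershtein, A. (2007). One-dimensional linear recursions with Markov-dependent coefficients. *Annals of Applied Probability*, 17.

Srikant, R. and Ying, L. (2019). Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*.

Sutton, R. S., Mahmood, A. R., and White, M. (2016). An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17.

Wang, H., Gürbüzbalaban, M., Zhu, L., Şimşekli, U., and Erdogdu, M. A. (2021). Convergence rates of stochastic gradient descent under infinite noise variance. *NeurIPS*.

Yu, H. (2012). Least squares temporal difference methods: An analysis under general conditions. *SIAM Journal on Control and Optimization*, 50(6).

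Yu, H. (2015). On convergence of emphatic temporal-difference learning. *COLT*.

Yu, H. (2016). Weak convergence properties of constrained emphatic temporal-difference learning with constant and slowly diminishing stepsize. *JMLR*, 17.

Zhang, S. and Whiteson, S. (2022). Truncated emphatic temporal difference methods for prediction and control. *JMLR*, 23.

# Appendices

## A Proof of Theorem 2.1

Translate so that $x^*=0$. Since $M$ is half a squared norm, $\nabla M$ is homogeneous of degree one, $\|\nabla M(x)\|_*=\|x\|$, and $\langle\nabla M(x),x\rangle=\|x\|^2$.

### A.1 Step One: Properties of the Lyapunov Function

Let $w(y)=(1+\|y\|^2)^{1/2}$. This function is 1-Lipschitz, and $1+\|y\|\le2w(y)$. We have $U=\log w$, $\nabla U=\nabla M/w^2$ and $\|\nabla U\|_*\le1/w$. For an operator $H$, put
$$q_H(y)=\langle\nabla U(y),H(y)\rangle .$$

**Lemma A.1.** Suppose that $\|H\|_{\rm Lip}\le r$ and $\|y'-y\|\le2r\,w(y)$. Then:

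1. $|q_H|\le2r$ everywhere.
2. $U(y')\le U(y)+\langle\nabla U(y),y'-y\rangle+4L\psi(r)$.
3. $|q_H(y')-q_H(y)|\le28L\psi(r)$.

*Proof.* Part 1 follows from $\|H(v)\|\le2r\,w(v)$.

For part 2, the inequality $\log a\le a-1$ and the smoothness of $M$ give
$$U(y')-U(y)\le\frac{M(y')-M(y)}{w(y)^2}\le\langle\nabla U(y),y'-y\rangle+2Lr^2 .$$
We also have $U(y')-U(y)\le\log(1+2r)\le2r$ and $|\langle\nabla U(y),y'-y\rangle|\le2r$. The remainder is therefore at most $\min(2Lr^2,4r)\le4L\psi(r)$.

For part 3, if $r>1/4$, then part 1 gives the bound $4r\le16\psi(r)$. Suppose that $r\le1/4$. The local Lipschitz constant of $\nabla U$ at $v$ is at most
$$\frac{L}{w(v)^2}+\frac{2\|v\|^2}{w(v)^4}\le\frac{L+2}{w(v)^2}.$$
Hence that of $q_H$ is at most $(2L+5)r/w(v)\le7Lr/w(v)$. On the segment from $y$ to $y'$ we have $w\ge w(y)/2$. Integrating along the segment gives the bound $28Lr^2$. ∎

### A.2 Step Two: The One-Step Inequality

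Since $\log(\alpha_k/\alpha_{k+1})\le\xi/(k+h)$, Condition 2.1 implies
$$\alpha_k\le1,\qquad e^{-\nu\alpha_k/2}\le\alpha_{k+1}/\alpha_k\le1. \tag{7}$$
Let $s_k>0$ be deterministic scales with
$$e^{-\nu\alpha_k/2}\le s_{k+1}/s_k\le1. \tag{8}$$
Put $y_k=x_k/s_k$ and $r_k=\alpha_kZ_k\max(1,1/s_k)$. For an operator $H$, define $H^{(k)}(y)=(\alpha_k/s_k)H(s_ky)$. If $\|H\|_{\rm Lip}\le Z_k$, then $\|H^{(k)}\|_{\rm Lip}\le r_k$. Moreover,
$$q_{H^{(k)}}(x/s_k)=\frac{\alpha_k\langle\nabla M(x),H(x)\rangle}{s_k^2+\|x\|^2}. \tag{9}$$

Define
$$H_k=\sum_{i\ge k}(\mathbb E_kG_i-\bar G),\qquad D_k=G_k-\bar G+H_{k+1}-H_k .$$
By Assumption 2.2, both $\|H_k\|_{\rm Lip}$ and $\|H_{k+1}\|_{\rm Lip}$ are at most $Z_k$, and $\|D_k\|_{\rm Lip}\le4Z_k$. By Assumption 2.3, $Z_k$ is integrable. The tower property and dominated convergence then give $\mathbb E_kD_k(x)=0$ for each $x$. By Lipschitz continuity, this also holds at the $\mathcal F_k$-measurable point $x_k$.

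Set
$$Q_k=q_{H_k^{(k)}}(y_k),\qquad m_k=q_{D_k^{(k)}}(y_k)\,\mathbf 1\{r_k\le1\}.$$
Since $r_k$ is $\mathcal F_k$-measurable,
$$\mathbb E_km_k=0,\qquad |m_k|\le8r_k,\qquad m_k^2\le64\psi(r_k). \tag{10}$$

**Lemma A.2.** If (7) and (8) hold at index $k$, then (3) holds, $|Q_k|\le2r_k$ and $|Q_{k+1}|\le4r_k$.

*Proof.* Let $y'=x_{k+1}/s_k=y_k+G_k^{(k)}(y_k)$. Then $\|y'-y_k\|\le2r_kw(y_k)$. Also,
$$U(y_{k+1})\le U(y')+\log(s_k/s_{k+1})\le U(y')+\nu\alpha_k/2 .$$
Lemma A.1(2) and the identity $G_k=\bar G+D_k+H_k-H_{k+1}$ give
$$U(y_{k+1})-U(y_k)\le\frac{\nu\alpha_k}2+q_{\bar G^{(k)}}(y_k)+q_{D_k^{(k)}}(y_k)+Q_k-q_{H_{k+1}^{(k)}}(y_k)+4L\psi(r_k).$$
We bound the three $q$ terms in turn.

By (9) and Assumption 2.1, $q_{\bar G^{(k)}}(y_k)\le-\nu\alpha_k\|y_k\|^2/(1+\|y_k\|^2)$.

Next, $q_{D_k^{(k)}}(y_k)\le m_k+8r_k\mathbf 1\{r_k>1\}\le m_k+8\psi(r_k)$.

Finally, let $Q'=q_{H_{k+1}^{(k)}}(y')$. By Lemma A.1, $|Q'|\le2r_k$ and $|Q'-q_{H_{k+1}^{(k)}}(y_k)|\le28L\psi(r_k)$. By (7)–(9), $Q_{k+1}=\chi Q'$ for some $\chi\in[e^{-\nu\alpha_k/2},e^{\nu\alpha_k}]$. Since $\nu\le1/2$, we have $|\chi-1|\le\alpha_k\le\min(1,r_k)$. Thus $|Q_{k+1}-Q'|\le2\psi(r_k)$ and $|Q_{k+1}|\le4r_k$.

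The coefficients of $\psi(r_k)$ add up to $32L+10\le42L$. The bound on $Q_k$ is Lemma A.1(1). ∎

### A.3 Step Three: The Last-Exit Bound

**Lemma A.3.** If (7) and (8) hold at the indices $j_0,\dots,k-1$, then
$$U(y_k)\le\max\{1,U(y_{j_0})\}+2+\max_{j_0\le j\le k}\left\{\sum_{i=j}^{k-1}\big(m_i+48L\psi(r_i)\big)-\frac\nu4t_{j,k}\right\}.$$

*Proof.* Let $j$ be the largest index in $[j_0,k]$ with $\|y_j\|\le2$, or $j=j_0$ if there is none. Then $U(y_j)\le\max\{1,U(y_{j_0})\}$. We may assume that $j<k$.

Sum (3) from $j$ to $k-1$. For $j<i<k$, the drift term is at most $\nu\alpha_i(\frac12-\frac45)\le-\nu\alpha_i/4$. For $i=j$, it is at most $-\nu\alpha_j/4+3/8$. Since $r\le\psi(r)+1/4$,
$$Q_j-Q_k\le2r_j+4r_{k-1}\le\frac32+6\sum_{i=j}^{k-1}\psi(r_i).$$
Adding these bounds proves the lemma. ∎

We now prove the tail bound. Fix $k$, and take $s_i=\epsilon e^{\nu t_{i,k}/2}$ for $0\le i\le k$. Then (8) holds, $s_k=\epsilon$ and $\|y_0\|\le1$. Put $\ell_j=1+\nu t_{j,k}/8$, and consider the events
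$$\begin{aligned}
\mathcal E_1&=\Big\{48L\textstyle\sum_{i<k}\psi(\alpha_iZ_i/s_i)\le1\Big\},\\
\mathcal E_2&=\Big\{48L\textstyle\sum_{i=j}^{k-1}\psi(\alpha_iZ_i)\le\ell_j\ \text{ for all }j<k\Big\},\\
\mathcal E_3&=\Big\{\textstyle\sum_{i=j}^{k-1}m_i\le\ell_j\ \text{ for all }j<k\Big\}.
\end{aligned}$$
We have $\psi(r_i)\le\psi(\alpha_iZ_i/s_i)+\psi(\alpha_iZ_i)$. On the intersection of the three events, Lemma A.3 with $j_0=0$ therefore gives $U(y_k)\le6$, and so $\|x_k\|\le e^6\epsilon$.

*The event $\mathcal E_1$.* By (7), $\alpha_i\le\alpha_ke^{\nu t_{i,k}/2}$. Hence
$$B:=\sum_{i<k}\Big(\frac{\alpha_i}{s_i}\Big)^p\le\frac{\alpha_k^{p-1}}{\epsilon^p}\sum_{i<k}\alpha_ie^{-\nu t_{i,k}/2}\le\frac{2\alpha_k^{p-1}}{\nu\epsilon^p}.$$
The last step compares the sum with $\int_0^\infty e^{-\nu t/2}dt$. Markov's inequality gives $\mathbb P(\mathcal E_1^c)\le48LKB$.

*The event $\mathcal E_2$.* Suppose first that $\xi>0$. Since $\ell_i\le\ell_j$ for $i\ge j$, failure of $\mathcal E_2$ implies $48L\sum_{i<k}\psi(\alpha_iZ_i)/\ell_i>1$. Thus $\mathbb P(\mathcal E_2^c)\le48LK\Delta_k$.

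For $\xi=0$, we use the maximal ergodic inequality. It states that a nonnegative stationary sequence $\{X_i\}$ satisfies
$$\mathbb P\Big(\max_{1\le n\le k}\frac1n\sum_{i=k-n}^{k-1}X_i>a\Big)\le\frac{\mathbb EX_0}a .$$
Taking $X_i=48L\psi(\alpha Z_i)$ and $a=\nu\alpha/8$ again gives $\mathbb P(\mathcal E_2^c)\le48LK\Delta_k$.

*The event $\mathcal E_3$.* For $n\ge0$, let $j_n$ be the smallest index with $\ell_{j_n}<2^{n+1}$. Suppose that $\mathcal E_3$ fails at an index $j$ with $2^n\le\ell_j<2^{n+1}$. Then some partial sum of $m_{j_n},\dots,m_{k-1}$ exceeds $2^{n-1}$ in absolute value. Doob's inequality and (10) give
$$\mathbb P(\mathcal E_3^c)\le\sum_{n\ge0}4^{1-n}\sum_{i=j_n}^{k-1}\mathbb Em_i^2\le\frac{64}3\sum_{i<k}\frac{\mathbb Em_i^2}{\ell_i^2}\le1366K\Big(B+\sum_{i<k}\frac{\alpha_i^p}{\ell_i^2}\Big).$$
The last sum is at most $\Delta_k$. For $\xi=0$, this uses $\sum_i\alpha/\ell_i^2\le8/\nu$.

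Adding the three probabilities proves the tail bound.

### A.4 Bounds for Various Stepsizes

For $\xi\in(0,1)$, split $\Delta_k$ at $k/2$. For $i\ge k/2$, use $\alpha_i\le2\alpha_k$ and $\sum_i\alpha_i/\ell_i\le(8/\nu)\log\ell_0$. For $i<k/2$, use $\ell_i=\Omega(k^{1-\xi})$ and $\sum_{i<k}\alpha_i^p=\mathcal O((1+k^{1-\xi p})\log k)$.

For $\xi=1$, Condition 2.1 gives $h\ge1$. Hence $\Delta_k\le\sum_i\alpha_i^p\le\frac{p\alpha^p}{p-1}h^{1-p}$. The terms with $i\le\sqrt k$ have $\ell_i=\Omega(\log k)$, and the others sum to $\mathcal O(k^{-(p-1)/2})$. This completes part 1.

For part 2, let $0<\eta<\xi-1/p$ and $s_k=(h/(k+h))^\eta$. Then (8) follows from (7), and $\sum_k\mathbb E\psi(r_k)<\infty$. Thus $\sum_k\psi(r_k)$ is almost surely finite. By (10), $\sum_km_k$ converges almost surely. Lemma A.3 gives $\sup_k\|x_k\|/s_k<\infty$ almost surely. Since $\eta$ is arbitrary in an open interval, part 2 follows. ∎

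### A.5 Proof of Lemma 2.1

(1) Choose a norm $\|\cdot\|_s$ such that $\frac12\|\cdot\|_s^2$ is $L_s$-smooth in that norm and $\ell\|\cdot\|_s\le\|\cdot\|_c\le\|\cdot\|_s$ for some $\ell>0$. For $\theta>0$, let
$$M(x)=\min_v\Big\{\frac12\|v\|_c^2+\frac1{2\theta}\|x-v\|_s^2\Big\}.$$
We use three facts from Chen et al. (2020), restated in Appendix A of Chen et al. (2021):

- $M=\frac12\|\cdot\|^2$ for some norm $\|\cdot\|$.
- $M$ is $(L_s/\theta)$-smooth in $\|\cdot\|_s$.
- $(1+\theta\ell^2)\|x\|^2\le\|x\|_c^2\le(1+\theta)\|x\|^2$.

Take $\theta=1-\beta$. Then $M$ is smooth in its own norm with $L=2L_s/(\theta\ell^2)$. In that norm, $\bar F=I+\bar G$ contracts by the factor $\beta\sqrt{2-\beta}\le1-\nu$. Therefore
$$\langle\nabla M(x),\bar G(x)\rangle\le\|x\|\,\|\bar F(x)\|-\|x\|^2\le-\nu\|x\|^2 .$$
For the sup norm, let $\|\cdot\|_s$ be the $\ell_q$-norm with $q=2\log(3d)$. Then $L_s=q-1$ and $\ell^2\ge1/e$.

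(2) If $\bar G(x)=Jx$ with $J$ Hurwitz, let $\Sigma\succ0$ solve $J^\top\Sigma+\Sigma J=-I$. Take $\|x\|^2=x^\top\Sigma x$ and $\nu=\frac12\min\{1,1/\lambda_{\max}(\Sigma)\}$. ∎

## B Importance-Weighted Traces

Assumption 3.1 gives $\mathbb E_j\rho_{j:k}=1$. Consequently,
$$\mathbb ET_k=\frac1{1-\omega},\qquad \mathbb E_kT_{k+1}=1+\omega T_k,\qquad 1\le T_{k+1}\le(1+\rho_{\max})T_k. \tag{11}$$

### B.1 Proof of Proposition 3.1

Let $V_l=\omega^l\rho_{-l:-1}$, so that $T_0=\sum_{l\ge0}V_l$. We have $\mathbb EV_l^q=\omega^{lq}\mu^\top P_{(q)}^l\mathbf 1$, which decays geometrically for $1\le q<\kappa$. Minkowski's inequality proves part 1.

For part 2, reverse time. Let $\mathcal H_l$ be generated by $S_0$ and the pairs $(S_{-n},A_{-n})$ with $1\le n\le l$. Given $\mathcal H_l$, the pair $(S_{-l-1},A_{-l-1})$ equals $(s,a)$ with probability
$$\mu(s)\pi_b(a|s)P(S_{-l}|s,a)/\mu(S_{-l}).$$
The matrix $\omega^\kappa P_{(\kappa)}$ is irreducible and has spectral radius one. Let $v>0$ be its left Perron vector. Then $V_l^\kappa\,v(S_{-l})/\mu(S_{-l})$ is a nonnegative martingale for $\{\mathcal H_l\}$. Also,
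$$\mathbb E[V_{l+n}\mid\mathcal H_l]=V_l\,\omega^n\frac{(\mu^\top P_\pi^n)(S_{-l})}{\mu(S_{-l})}\le\frac{\omega^nV_l}{\mu_{\min}}. \tag{12}$$

For $b>0$, let $N(b)$ be the number of indices $l$ with $V_l>b$, and let $l^*$ be the first such index. Put $q=2\kappa$. On $\{l^*<\infty\}$, we have $N(b)\le\sum_{n\ge0}(V_{l^*+n}/b)^{1/q}$. The conditional Minkowski inequality and (12) give
$$\mathbb E[N(b)^q\mid\mathcal H_{l^*}]\le CV_{l^*}/b .$$
If $b\ge1$, then $V_{l^*}\le\rho_{\max}b$, and the martingale maximal inequality gives $\mathbb P(l^*<\infty)\le Cb^{-\kappa}$. If $b<1$, then $l^*=0$ and $V_0/b\le b^{-\kappa}$. In both cases $\|N(b)\|_{L^q}\le Cb^{-1/2}$.

Grouping the $V_l$ into dyadic ranges, we obtain
$$\big\|\min(T_0/a,1)\big\|_{L^q}\le\sum_{n\in\mathbb Z}\min(2^{n+1}/a,1)\,\|N(2^n)\|_{L^q}\le Ca^{-1/2}.$$
Raising this to the power $q$ proves part 2. ∎

### B.2 Proof of Proposition 3.2

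**Part 1.** By geometric mixing,
$$\tau_b=\sum_{n\ge0}\max_s\|P_{\pi_b}^n(s,\cdot)-\mu\|_1<\infty .$$
Fix $k$ and $n\ge0$. Split $\mathbb E_kG_{k+n}-\bar G$ according to the lag $l$ in (5). All bounds below are in $\|\cdot\|_{\rm Lip}$.

- A term with $l\le n$ depends only on the trajectory from time $k+n-l\ge k$ onward. Its mean given the state at that time is at most $C_g\omega^l$. Its mean given $\mathcal F_k$ therefore differs from its stationary mean by at most $C_g\omega^l\max_s\|P_{\pi_b}^{n-l}(s,\cdot)-\mu\|_1$.
- A term with $l>n$ has conditional mean at most $C_g\omega^l\rho_{k+n-l:k-1}$. These bounds sum to at most $C_g\omega^nT_k$.
- The stationary means with $l>n$ sum to at most $C_g\omega^n/(1-\omega)$.

Summing over $n$ gives
$$\Xi_k\le\frac{C_g}{1-\omega}\Big(\tau_b+T_k+\frac1{1-\omega}\Big).$$
Moreover, $\|G_k\|_{\rm Lip}\le C_gT_k$ and $\|\bar G\|_{\rm Lip}\le C_g/(1-\omega)$. By (11), Assumption 2.2 holds with
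$$Z_k=\frac{(1+\rho_{\max})(\tau_b+2)\max(1,C_g)}{(1-\omega)^2}\,T_k .$$
Assumption 2.3 follows from Proposition 3.1 and the remark after that assumption.

**Part 2.** Choose $q\in(1,\kappa)$ and $\eta>0$ with $(\xi-4\eta)q>1$. By Proposition 3.1(1) and the Borel–Cantelli lemma, almost surely $\alpha_kT_k\le k^{-4\eta}$ for all large $k$.

Take $s_k=(k+h)^{-\eta}$. Since $\xi<1$, both (7) and (8) hold for all large $k$. Almost surely,
$$k^\eta r_k^2=o(\alpha_kT_k). \tag{13}$$

Let $n_i=\alpha_i(T_{i+1}-1-\omega T_i)=\alpha_i\omega(\rho_i-1)T_i$. This is a martingale difference. Since the stepsizes decrease,
$$\sum_{i=j}^{k-1}n_i\ge(1-\omega)\sum_{i=j}^{k-1}\alpha_iT_i-\alpha_jT_j-t_{j,k}. \tag{14}$$

The martingale difference $m_i+\nu n_i/4$ is bounded in absolute value by $C_1r_i$, where $C_1=8+\rho_{\max}$. By Hoeffding's lemma, for each $\theta>0$ the process
$$\exp\Big(\theta\sum_{i=j}^{k-1}\big(m_i+\tfrac\nu4n_i\big)-\frac{\theta^2C_1^2}2\sum_{i=j}^{k-1}r_i^2\Big),\qquad k\ge j,$$
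is a supermartingale. Take $\theta=j^\eta$. By the maximal inequality, with probability at least $1-e^{-j^\eta}$,
$$\sum_{i=j}^{k-1}\big(m_i+\tfrac\nu4n_i\big)\le1+\frac{C_1^2}2\sum_{i=j}^{k-1}i^\eta r_i^2\qquad\text{for all }k\ge j .$$
By the Borel–Cantelli lemma, this holds almost surely for all large $j$. Combining it with (14) gives
$$\sum_{i=j}^{k-1}\big(m_i+48L\psi(r_i)\big)-\frac\nu4t_{j,k}\le1+\frac\nu4\alpha_jT_j+\sum_{i=j}^{k-1}\Big[\Big(\frac{C_1^2}2i^\eta+48L\Big)r_i^2-\frac{\nu(1-\omega)}4\alpha_iT_i\Big].$$
By (13), the right side is at most $2$ for all $k\ge j\ge j_0$, where $j_0$ is random and almost surely finite. Lemma A.3 is pathwise, so it applies from $j_0$. It gives $\sup_k\|x_k-x^*\|/s_k<\infty$, and $s_k\to0$. ∎

### B.3 A Hitting-Time Estimate

Let $\hat T_k=\sum_{l=0}^k\omega^l\rho_{k-l:k-1}$. It obeys the same recursion as $T_k$, and $1\le\hat T_k\le T_k$.

**Lemma B.1.** Suppose that $\kappa<\infty$, and let $X$ be either $T$ or $\hat T$. For all $t\ge0$, $N\ge1$ and $a>0$,
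$$\mathbb P\Big(\max_{0\le n\le N}X_{t+n}<a\ \Big|\ \mathcal F_t\Big)\le\frac{C_2a^\kappa}N .$$

*Proof.* Let $u$ be the right Perron vector of $\omega^\kappa P_{(\kappa)}$, scaled so that $\min u=1$. Since $(1+b)^\kappa\ge1+b^\kappa$ for $b\ge0$,
$$\mathbb E_k[X_{k+1}^\kappa u(S_{k+1})]\ge1+X_k^\kappa u(S_k).$$
We may assume that $X_t<a$. Let $n^*$ be the first $n$ with $X_{t+n}\ge a$. Up to that time, $X\le(1+\rho_{\max})a$. Optional stopping gives
$$\mathbb E_t\min(n^*,N)\le(\max u)(1+\rho_{\max})^\kappa a^\kappa .$$
Markov's inequality completes the proof. ∎

## C ETD$(\lambda)$

### C.1 Proof of Proposition 3.3

Unrolling (6) gives
$$z_k=\rho_k\sum_{l=0}^k\gamma^l\rho_{k-l:k-1}\,\iota(S_{k-l})\Big[\lambda^{l+1}\phi_{k-l}+(1-\lambda)\sum_{n=0}^l\lambda^n\phi_{k-n}\Big].$$
The bracket is a convex combination of feature vectors. This proves part 1.

Let $\bar W(s)$ be the stationary mean of $W_k\mathbf 1\{S_k=s\}$. Then
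$$\bar W^\top=(\mu\iota)^\top\big[\lambda I+(1-\lambda)(I-\gamma P_\pi)^{-1}\big]=(\mu\iota)^\top(I-\gamma P_\pi)^{-1}(I-\gamma\lambda P_\pi).$$
The Markov property gives
$$\bar G(x)=\Phi^\top\mathrm{diag}(\bar W)(I-\gamma\lambda P_\pi)^{-1}\big(R_\pi-(I-\gamma P_\pi)\Phi x\big). \tag{15}$$

Write $(I-\gamma\lambda P_\pi)^{-1}(I-\gamma P_\pi)=I-P_\lambda$. The matrix $P_\lambda=\gamma(1-\lambda)(I-\gamma\lambda P_\pi)^{-1}P_\pi$ is nonnegative, with row sums $\gamma(1-\lambda)/(1-\gamma\lambda)<1$. Hence $J=\mathrm{diag}(\bar W)(I-P_\lambda)$ has nonpositive off-diagonal entries, nonnegative row sums, and column sums $\mu\iota$. Using $v(s)v(s')\le(v(s)^2+v(s')^2)/2$, we get
$$v^\top Jv\ge\frac12\sum_s\mu(s)\iota(s)v(s)^2 .$$
Taking $v=\Phi x$ proves part 2. ∎

### C.2 Proof of Theorem 3.1

Propositions 3.2(1) and 3.3 verify all the assumptions of Theorem 2.1. ∎

### C.3 Proof of Theorem 3.2

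All norms in this proof are Euclidean. We use only two properties of the trace:
$$\|z_j(\phi_j-\gamma\phi_{j+1})^\top\|\le C_3T_j,\qquad\qquad \rho_j\ge1\ \Longrightarrow\ \|z_j\|+\|z_{j-1}\|\ge c\,\hat T_j. \tag{16}$$
The first follows from Appendix C.1. The second follows from $W_j\phi_j=z_j/\rho_j-\gamma\lambda z_{j-1}$ and $W_j\ge(1-\lambda)(\min\iota)\hat T_j$.

Since $\mathbb E_j\rho_j=1$ and the MDP is finite, there is also $p_0>0$ such that $\mathbb P(\rho_j\ge1\mid\mathcal F_j)\ge p_0$.

**Lemma C.1.** Let $\zeta_j$ be finitely many independent centered variables with $|\zeta_j|\le2$ and variances in $[\sigma^2,1]$. Let $b$ and $b_j$ be fixed vectors, and put $\Sigma=\sum_j\|b_j\|^2$. Then
$$\mathbb P\Big(\big\|b+\textstyle\sum_jb_j\zeta_j\big\|^2\ge\sigma^2\Sigma/2\Big)\ge\sigma^4/128 .$$

*Proof.* Let $X$ be the squared norm. Then $\mathbb EX\ge\|b\|^2+\sigma^2\Sigma$. Expanding the fourth power gives $\mathbb E\|\sum_jb_j\zeta_j\|^4\le4\Sigma^2$. Hence
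$$\mathbb EX^2\le8(\|b\|^4+4\Sigma^2)\le32\sigma^{-4}(\mathbb EX)^2 .$$
The Paley–Zygmund inequality proves the claim. ∎

**Reduction to the trace.** Let $\tau\in(0,1)$ be a small constant chosen below, and put $n=\lfloor\tau/\alpha_k\rfloor$. If $2/k\le\alpha_k\le\tau/4$, then $4\le n\le k/2$. In that case $\alpha_k\le\alpha_j\le2\alpha_k$ for $k-n\le j\le k$.

Condition on all states and actions, and on the rewards before time $k-n$. Let $\zeta_j$ be $R_j$ minus its conditional mean. The recursion is affine in the rewards, so
$$x_k-x^*=b+\sum_{j=k-n}^{k-1}\alpha_j\Gamma_jz_j\zeta_j,\qquad \Gamma_j=\prod_{i=j+1}^{k-1}\big(I-\alpha_iz_i(\phi_i-\gamma\phi_{i+1})^\top\big),$$
with later factors on the left. The quantities $b$, $\Gamma_j$ and $z_j$ are fixed by the conditioning. By Lemma C.1, it suffices to bound from below
$$\Sigma=\sum_{j=k-n}^{k-1}\alpha_j^2\|\Gamma_jz_j\|^2 .$$
Define $\mathcal D_j=\{C_3\sum_{i=j}^{k-1}\alpha_iT_i\le1/2\}$. By (16), on $\mathcal D_j$ we have $\|\Gamma_iz_i\|\ge\|z_i\|/2$ for all $i\ge j-1$.

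**Part 1.** By (11), $\mathbb P(\mathcal D_{k-n}^c)\le C\tau$. This is at most $p_0/4$ when $\tau$ is small.

Consider the number of indices $j\in(k-n,k)$ with $\rho_j\ge1$. It is at most $n-1$ and has mean at least $p_0(n-1)$. It is therefore at least $p_0(n-1)/2$ with probability at least $p_0/2$.

With probability at least $p_0/4$, this event and $\mathcal D_{k-n}$ both occur. Then (16) gives $\Sigma\ge cn\alpha_k^2\ge c\alpha_k$.

**Part 2.** Fix a level $a$ with $4/(1-\omega)\le a\le\tau/\alpha_k$. Such levels exist when $\alpha_k$ is small. Let $\mathcal B_j=\{T_j<a\le T_{j+1}\}$ and $N=\lceil4C_2a^\kappa\rceil$.

We have $\mathbb P(T_0<a)\ge3/4$, so Lemma B.1 gives $\mathbb P(\bigcup_{0\le j<N}\mathcal B_j)\ge1/2$. Let $j^*$ be the first $j\in(k-n,k)$ for which $\mathcal B_j$ occurs. Cover $\{0,\dots,N-1\}$ by intervals of $n-1$ indices. Stationarity and a union bound give
$$\mathbb P(j^*\text{ exists})\ge\frac1{2\lceil N/(n-1)\rceil}\ge c\min(1,na^{-\kappa}).$$

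The event $\{j^*=j\}$ belongs to $\mathcal F_{j+1}$. On this event, $T_j<a$ and $T_{j+1}\le(1+\rho_{\max})a$. By (11),
$$\mathbb E_{j+1}\sum_{i=j}^{k-1}\alpha_iT_i\le C\alpha_k(a+n)\le C\tau .$$
Fix $\tau$ so small that $\mathcal D_j$ then has conditional probability at least $1/2$.

On $\mathcal B_j$, we also have $T_j\ge a/(1+\rho_{\max})$ and $\omega\rho_j>(a-1)/a\ge\omega$. In particular, $\rho_j\ge1$.

It remains to pass from $T$ to $\hat T$. We have $\mathbb E(T_j-\hat T_j)=\omega^{j+1}/(1-\omega)$. Outside an event of probability $C\omega^{k/2}\le C\omega^{1/\alpha_k}$, it follows that $T_j-\hat T_j\le1$ for all $j\ge k/2$, and hence $\hat T_j\ge T_j/2$. For small $\alpha_k$ this exceptional probability is negligible, because $\min(1,na^{-\kappa})\ge c\alpha_k^{\kappa-1}$.

By (16), we conclude that $\Sigma\ge c\alpha_k^2a^2$ with probability at least $c\min(1,na^{-\kappa})$. Therefore, for a constant $c'>0$,
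$$\mathbb P(\|x_k-x^*\|>c'\alpha_ka)\ge c\min(1,\alpha_k^{-1}a^{-\kappa}).$$
Setting $\epsilon=c'\alpha_ka$ proves part 2 for $4c'\alpha_k/(1-\omega)\le\epsilon\le c'\tau$. At the left endpoint, the probability is bounded below by a constant. Smaller values of $\epsilon$ follow by monotonicity.

**Part 3.** We apply Lévy's conditional Borel–Cantelli lemma three times.

First, by Lemma B.1, each block $[2^i,2^{i+1}]$ contains an index $j$ with $\hat T_j\ge(2^i/(2C_2))^{1/\kappa}$, with conditional probability at least $1/2$. Hence, almost surely, $\hat T_j\ge cj^{1/\kappa}$ infinitely often.

Second, $\hat T_j$ is $\mathcal F_j$-measurable, so infinitely many of these indices also have $\rho_j\ge1$. By (16), $\|z_j\|\ge cj^{1/\kappa}$ infinitely often.

Third, $z_j$ is determined by $\mathcal F_j$, $A_j$ and $S_{j+1}$. Given these, Lemma C.1 shows that $|\delta_j(x_j)|\ge\sigma/\sqrt2$ with probability at least $\sigma^4/128$. Thus $\|x_{j+1}-x_j\|\ge c\alpha_jj^{1/\kappa}$ infinitely often, almost surely. ∎

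### C.4 Proofs of Corollaries 3.1 and 3.2

Take $\xi=1$, $\alpha=2/\nu$ and $h=C'\delta^{-1/(p-1)}$. For large $C'$, Condition 2.1 holds, and the term $C\Delta_k$ in Theorem 3.1 is at most $\delta/2$.

Let $k\ge C''(\delta\epsilon^p)^{-1/(p-1)}$ with $C''$ large. The other term is then at most $\delta/2$. The restriction on $\epsilon$ holds because
$$e^{-\nu t_{0,k}/2}\le h/(k+h)\le(C'/C'')\epsilon .$$

Conversely, if the failure probability is at most $\delta<c$, then Theorem 3.2(2) forces $\alpha_k^{\kappa-1}\le\delta\epsilon^\kappa/c$. Since $k\ge2/\alpha_k$, this proves Corollary 3.1.

Corollary 3.2 follows from Proposition 3.2(2) and Theorem 3.2(3). ∎

### C.5 Proof of Proposition 3.4

Use the instance of Section 1.2.1, with $\phi=\iota=1$ and rewards that are independent fair signs. Then $x^*=0$ and $z_k=\rho_k\hat T_k$ for every $\lambda$. The index solves $\gamma^\kappa b^{1-\kappa}=1$, and it takes every value in $(1,\infty)$ as $b$ ranges over $(0,\gamma)$.

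With probability $b^k$, the first $k$ actions all agree with the target policy. On that event, $z_j\ge(\gamma/b)^j$ for $j<k$. Fix $a\in(1,\gamma/b)$. The stepsizes decay at most polynomially, so there is $j_0$, independent of $k$, such that
$$(1-\gamma)\alpha_jz_j-1\ge a^j\qquad\text{for }j_0\le j<k .$$
By (1), the coefficient of $R_{j_0}$ in $x_k$ has modulus at least $\prod_{j=j_0}^{k-1}a^j$. Whatever the other rewards are, one of the two signs of $R_{j_0}$ makes $|x_k|$ at least this large. Therefore
$$\mathbb E|x_k|^q\ge\tfrac12\,b^k\,a^{q[k(k-1)-j_0(j_0-1)]/2}\longrightarrow\infty .\qquad∎$$

## D Off-Policy TD$(\lambda)$ and GTD$(\lambda)$

With $W_k\equiv1$, we have
$$z_k=\rho_k\sum_{l=0}^k(\gamma\lambda)^l\rho_{k-l:k-1}\phi_{k-l}.$$
Both algorithms therefore have the form (5) with $\omega=\gamma\lambda$. For GTD$(\lambda)$, the term $-\phi_k\phi_k^\top v$ is included in $g_0$.

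### D.1 Proofs of Proposition 3.5 and Theorem 3.3

Formula (15) holds with $\bar W=\mu$ and $\Phi=I$. Hence
$$x+\bar G(x)-V_\pi=\big[I-\mathrm{diag}(\mu)+\mathrm{diag}(\mu)P_\lambda\big](x-V_\pi).$$
The matrix in brackets is nonnegative, and its row $s$ sums to $1-\mu(s)(1-\gamma)/(1-\gamma\lambda)$. This proves Proposition 3.5.

The upper bounds follow from Lemma 2.1(1), Proposition 3.2 and Theorem 2.1. Since $\|z_k\|_1=\rho_k\hat T_k$, both properties in (16) hold. Appendices C.3 and C.4 then apply without change. ∎

### D.2 Proof of Theorem 3.4

The expected operator is affine, with matrix
$$\begin{pmatrix}-\Sigma_\phi&-A\\A^\top&0\end{pmatrix},\qquad \Sigma_\phi=\Phi^\top\mathrm{diag}(\mu)\Phi\succ0 .$$
For a unit complex eigenvector $(v,\theta)$, the eigenvalue has real part $-v^*\Sigma_\phi v$. If $v=0$, then $A\theta=0$ and so $\theta=0$, which is impossible. The matrix is therefore Hurwitz. Lemma 2.1(2), Proposition 3.2 and Theorem 2.1 complete the proof. ∎
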